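# STRONG CONVERGENCE AND THE COST OF THE COUPLING IN SPLIT EQUALITY VARIATIONAL INEQUALITY PROBLEMS INVOLVING QUASIMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split equality variational inequality problems that have a Minty solution, in reflexive Banach spaces with Bregman functions that are uniformly convex of power type. For quasimonotone mappings that are uniformly continuous on bounded sets and whose feasible zeros are Minty solutions, we give a strongly convergent method that applies the coupling operator and its adjoint once per iteration. The mismatch $\|Ax_k-By_k\|$ of every iterate obeys an explicit bound, which is $O(1/k)$ in Hilbert spaces. A second method converges strongly for arbitrary continuous mappings.

For Lipschitz mappings in Euclidean spaces, we also determine the dimension-free number of applications of the coupling needed to reach residual $\varepsilon$ and mismatch $\delta$. It is $\Theta(1/\delta)$ for the first class and $\Theta(1/(\delta\max\{\varepsilon,\delta\}))$ for the second. The larger bound is also necessary, up to a factor $\log(1/\varepsilon)$, for quasimonotone mappings with unrestricted zeros. The lower bounds allow randomization and any dimension-independent number of evaluations of the mappings.

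*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C60.

*Key words and phrases.* Banach spaces, Bregman distance, quasimonotone mapping, split equality, oracle complexity.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $E_1$. A mapping $T:E_1\to E_1^*$ is *quasimonotone* if
$$\langle Tx,x'-x\rangle>0\ \Longrightarrow\ \langle Tx',x'-x\rangle\ge0\qquad(x,x'\in E_1).$$
The solution sets of the variational inequality and of its dual (Minty) problem are
$$VI(C,T)=\{x\in C:\langle Tx,b-x\rangle\ge0\ \ \forall b\in C\},$$
$$DVI(C,T)=\{x\in C:\langle Tb,b-x\rangle\ge0\ \ \forall b\in C\}.$$
The second set is closed and convex, and it lies in the first when $T$ is continuous. We call $x\in C$ a *spurious zero* if $Tx=0$ and $x\notin DVI(C,T)$. Monotone and pseudomonotone mappings have none.

Solodov and Svaiter [15] solved variational inequalities by projecting onto separating half-spaces. Ye and He [19] showed that, in finite dimensions, retaining all these half-spaces gives convergence without monotonicity if a Minty solution exists. See also [1], and [5] for equilibrium problems in Hilbert spaces.

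Consider a second triple $(E_2,D,S)$ and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. The *split equality variational inequality problem* and its dual have the solution sets
$$\Omega^*=\{(x,y)\in VI(C,T)\times VI(D,S):Ax=By\},$$
$$\Omega=\{(x,y)\in DVI(C,T)\times DVI(D,S):Ax=By\}.$$
The case $B=I$ goes back to [3], and monotone problems in Hilbert spaces are treated in [6].

Mapharing, Zegeye and Boikanyo [12] consider uniformly continuous quasimonotone mappings in Banach spaces. They assume that $\Omega\neq\emptyset$, that the Bregman functions are strongly convex, and that $\|T(\cdot)\|$ and $\|S(\cdot)\|$ are weakly sequentially lower semicontinuous. Their Theorem 3.14 states strong convergence to the Bregman projection of an anchor onto $\Omega$, provided $T$ and $S$ have no zeros in $C$ and $D$. Their Theorem 3.11 allows zeros and states weak convergence to a point of $\Omega^*$, but Section 5 gives a counterexample to it. Neither theorem gives a rate.

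The two subproblems interact only through $M(x,y)=Ax-By$. We call an application of $M$ or $M^*$ a *product*, and we count products separately from evaluations of $T$ and $S$. Separate counts of this kind are familiar in convex optimization [11] and in decentralized monotone problems [9]. Lower bounds on products for linear equations appear in [13] and, for randomized methods, in [4, 14]. This leads to two questions.

1. *How fast can $\|Ax_k-By_k\|$ decrease, per product, in a strongly convergent method for quasimonotone mappings?*
2. *Is the restriction on zeros needed for convergence, for speed, or for neither?*

Theorem 3.3 obtains the limit of [12, Theorem 3.14] with an explicit rate for every iterate. It does not need the semicontinuity assumption, excludes only spurious zeros, and covers all spaces $L^r$ with $1<r<\infty$. Theorem 3.4 gives strong convergence with no condition on zeros and no monotonicity. It also bounds the number of products when the mappings are uniformly continuous on bounded sets.

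Theorem 3.6 shows that both counts are optimal for Lipschitz mappings in Euclidean spaces of unrestricted dimension. Let $K$ and $N$ be the reciprocals of the relative tolerances for the residual and the mismatch. For large $K$ and $N$, the orders are as follows.

| Mappings (always with $\Omega\ne\emptyset$) | Products needed |
|---|---|
| quasimonotone, no spurious zeros | $N$ |
| quasimonotone | between $N\min\{N,K/\log K\}$ and $N\min\{N,K\}$ |
| no monotonicity | $N\min\{N,K\}$ |

Spurious zeros therefore do not obstruct strong convergence. When $K=N$, however, they square the cost of the coupling, up to a logarithm.

We use shrinking projections [16, 19] and the acceleration scheme of Lan's level method [10]. The contributions are the screening procedure that makes this acceleration available for quasimonotone mappings, the resulting product counts, and the lower bounds that separate the first class from the other two.

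Section 2 collects the tools. Section 3 contains the algorithms and the theorems, Section 4 two applications, Section 5 the counterexample, and Section 6 the conclusions.

## 2. PRELIMINARIES

Let $E_1,E_2$ be reflexive, and give $E=E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Put $X=C\times D$ and $F(x,y)=(Tx,Sy)$. Then $VI(X,F)=VI(C,T)\times VI(D,S)$.

Let $g:E_1\to\mathbb R$ and $f:E_2\to\mathbb R$ be convex, Gâteaux differentiable and bounded on bounded sets, and put $h(x,y)=g(x)+f(y)$. We shall assume that, for some $q\ge2$ and $\beta>0$,
$$D_h(z,z'):=h(z)-h(z')-\langle\nabla h(z'),z-z'\rangle\ge\beta\|z-z'\|^q\qquad(z,z'\in E).\tag{2.1}$$
Then $D_h(\cdot,\zeta)$ has a unique minimizer $\Pi^h_Q\zeta$ on each nonempty closed convex set $Q$. Its optimality condition gives
$$D_h(z,\Pi_Q^h\zeta)+D_h(\Pi_Q^h\zeta,\zeta)\le D_h(z,\zeta)\qquad(z\in Q).\tag{2.2}$$

On $E_3$, fix $p\in[1,2]$, $\kappa>0$ and a selection $j_p$ of the subdifferential of $\|\cdot\|^p$ such that
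$$\|a+b\|^p\le\|a\|^p+\langle j_p(a),b\rangle+\kappa\|b\|^p\qquad(a,b\in E_3).\tag{2.3}$$
This does not restrict $E_3$, since $p=1$ and $\kappa=2$ always work. Set
$$s=1-\frac1p+\frac1q\in\Big[\frac1q,1\Big].$$
In Hilbert spaces with $h=\frac12\|\cdot\|^2$, we have $p=q=2$, $\kappa=1$, $\beta=\frac12$ and $s=1$. In $L^r$ one may take $q=\max\{2,r\}$ and $p=\min\{2,r\}$; see [18].

Put $\Phi(z)=\|Mz\|^p$ and define
$$H_M(a)=\{z:\Phi(a)+\langle M^*j_p(Ma),z-a\rangle\le0\}.$$
By convexity, this set contains $\ker M$. Forming it takes two products. The next lemma is the estimate of [10, Lemmas 2 and 3] at level zero, adapted to our exponents.

**Lemma 2.1.** *Let $v_0,\dots,v_n\in E$, $w_0=v_0$, $\theta_i=2/(i+1)$ and*
$$a_i=(1-\theta_i)w_{i-1}+\theta_iv_{i-1},\qquad w_i=(1-\theta_i)w_{i-1}+\theta_iv_i.\tag{2.4}$$
*Then $w_n=\sum_{i=1}^n\frac{2i}{n(n+1)}v_i$. If $v_i\in H_M(a_i)$ for $1\le i\le n$, then*
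$$\|Mw_n\|\le2\kappa^{1/p}\|M\|\,n^{-s}\Big(\sum_{i=1}^n\|v_i-v_{i-1}\|^q\Big)^{1/q}.$$

*Proof.* The formula for $w_n$ follows by induction. The affine function defining $H_M(a_i)$ minorizes $\Phi$ and is nonpositive at $v_i$. Its value at $w_i$ is therefore at most $(1-\theta_i)\Phi(w_{i-1})$. Since $w_i-a_i=\theta_i(v_i-v_{i-1})$, (2.3) gives
$$\Phi(w_i)\le(1-\theta_i)\Phi(w_{i-1})+\kappa\|M\|^p\theta_i^p\|v_i-v_{i-1}\|^p.$$
Multiply by $i(i+1)$, use $i(i+1)\theta_i^p\le2^pn^{2-p}$, and sum over $i$. This yields $\Phi(w_n)\le\kappa(2\|M\|/n)^p\sum_i\|v_i-v_{i-1}\|^p$. Hölder's inequality completes the proof. ∎

For $z\in X$ and $\lambda>0$, let $P_\lambda z$ be a minimizer of $\lambda\langle Fz,\cdot\rangle+\frac12\|\cdot-z\|^2$ over $X$, and put $r_\lambda=r_\lambda(z)=\|P_\lambda z-z\|$. For a fixed $\lambda_0>0$, the *residual* is
$$\operatorname{res}(z)=r_{\lambda_0}(z)/\lambda_0.$$
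In Hilbert spaces this is the usual natural residual.

**Lemma 2.2.** *The number $r_\lambda$ does not depend on the choice of minimizer, and the following hold.*

(i) *$r_\lambda/\lambda$ is nonincreasing in $\lambda$ and is at most $\|Fz\|$.*

(ii) *$\langle Fz,z-P_\lambda z\rangle\ge r_\lambda^2/\lambda$, and*
$$\langle Fz,z-b\rangle\le r_\lambda\|Fz\|+\frac{r_\lambda}\lambda\|b-z\|\qquad(b\in X).$$
*In particular, $\operatorname{res}(z)=0$ if and only if $z\in VI(X,F)$.*

(iii) *If $d=P_\lambda z$ and $\lambda\|Fz-Fd\|\le r_\lambda/4$, then $\|b-z\|\ge r_\lambda/2$ for every $b\in X$ with $\langle Fd,b-d\rangle\le0$.*

*Proof.* The function $m(t)=\max\{\langle Fz,z-b\rangle:b\in X,\ \|b-z\|\le t\}$ is concave, and $0\le m(t)\le t\|Fz\|$. The number $r_\lambda$ is the unique maximizer of $\lambda m(t)-t^2/2$ on $[0,\infty)$, and $m(r_\lambda)=\langle Fz,z-P_\lambda z\rangle$. Optimality gives
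$$m(t)\le m(r_\lambda)+\frac{r_\lambda}\lambda(t-r_\lambda)\qquad(t\ge0).$$
Taking $t=0$ and $t=\|b-z\|$ proves (ii) and the bound in (i).

Adding two such inequalities gives $(r_\lambda/\lambda-r_{\lambda'}/\lambda')(r_\lambda-r_{\lambda'})\le0$. If $\lambda<\lambda'$ and the first factor were negative, the second would be negative too, which is impossible. This proves (i).

For (iii), put $t=\|b-z\|$. The minimality of $d$ gives
$$\tfrac12(r_\lambda^2-t^2)\le\lambda\langle Fz,b-d\rangle\le\lambda\langle Fz-Fd,b-d\rangle\le\tfrac14r_\lambda(r_\lambda+t),$$
so $t\ge r_\lambda/2$. ∎

The following perturbation argument is standard; compare [7].

**Lemma 2.3.** *If $T$ is continuous and quasimonotone on $E_1$ and has no spurious zeros, then $VI(C,T)=DVI(C,T)$.*

*Proof.* It suffices to consider $x\in VI(C,T)$ with $Tx\ne0$. Choose $e$ with $\langle Tx,e\rangle>0$. For $b\in C$ and $t>0$ we have $\langle Tx,b+te-x\rangle>0$, and hence $\langle T(b+te),b+te-x\rangle\ge0$. Let $t\downarrow0$. ∎

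We also need the usual conditioning property of random orthogonal matrices; compare [4, Theorem 3.1]. We write $\operatorname{pr}_Y$ for the orthogonal projection onto a subspace $Y$.

**Lemma 2.4.** *Let $O_0,\dots,O_n$ be independent Haar distributed orthogonal $d\times d$ matrices, examined through finitely many adaptive queries of the form $O_la$ or $O_l^{\mathsf T}a$. Let $W_l$ be the span of the inputs of the queries to $O_l$ and the answers of the queries to $O_l^{\mathsf T}$. If a unit vector $e$ and a subspace $Y$ are determined by the record of queries and answers, and $\dim W_l<d$, then*
$$\mathbb E\big[\|\operatorname{pr}_YO_le\|\ \big|\ \text{record}\big]\le\|\operatorname{pr}_{W_l}e\|+\Big(\frac{\dim Y}{d-\dim W_l}\Big)^{1/2}.$$

*Proof.* Multiplying $O_l$ on the right by an orthogonal matrix that fixes $W_l$ pointwise leaves the record unchanged. By induction on the queries, the matrices are therefore conditionally independent, and each is uniform among the orthogonal matrices with the observed restriction to $W_l$. Thus $O_l(e-\operatorname{pr}_{W_l}e)$ is uniform on a sphere of radius at most one in $(O_lW_l)^\perp$. Its projection onto $Y$ has mean square norm at most $\dim Y/(d-\dim W_l)$. ∎

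## 3. MAIN RESULTS

We use the following conditions.

- **(C1)** $E_1,E_2$ are reflexive real Banach spaces, $E_3$ is a real Banach space, $C,D$ are nonempty, closed and convex, and $A,B$ are bounded and linear.
- **(C2)** The functions $g,f$ and the constants $\beta,q,p,\kappa$ are as in Section 2, so that (2.1) and (2.3) hold.
- **(C3)** $T$ and $S$ are continuous on $C$ and $D$, respectively, and $\Omega\ne\emptyset$.
- **(C4)** $T$ and $S$ are quasimonotone on $E_1$ and $E_2$, are uniformly continuous on bounded subsets of these spaces, and have no spurious zeros.

The setting of [12, Theorem 3.14] satisfies (C1)–(C4) with $q=2$. Here we read its uniform continuity assumption on bounded subsets of $E_1,E_2$, which is how the proofs in [12] use it.

Fix an anchor $\zeta=(u,v)\in E$ and put $z^*=\Pi_\Omega^h\zeta$. Let $R>0$ be any number with $D_h(z^*,\zeta)\le\beta R^q$. A *localizer* is a closed convex set $Q$ with $\Omega\subseteq Q\subseteq X$. Its *center* and *level* are
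$$c(Q)=\Pi_Q^h\zeta,\qquad\mathcal E(Q)=D_h(c(Q),\zeta)/\beta\in[0,R^q].$$
Both algorithms shrink a localizer by intersecting it with sets $H_M(a)$ and with sets
$$H_T(b)=\{(x,y):\langle Tb,x-b\rangle\le0\},\qquad H_F(d)=\{z:\langle Fd,z-d\rangle\le0\},$$
where $b\in C$ and $d\in X$, or with the analogous sets $H_S(b)$, $b\in D$. All these sets contain $\Omega$. Constants in $O(\cdot)$ depend only on $g,f,\beta,q,p,\kappa$.

**Lemma 3.1.** *Assume (C1)–(C3). If $Q'\subseteq Q$ are localizers, then*
$$\|c(Q')-c(Q)\|^q\le\mathcal E(Q')-\mathcal E(Q).\tag{3.1}$$
*Every center lies within distance $R$ of $z^*$. The centers of a decreasing sequence of localizers converge strongly, and their limit equals $z^*$ if it belongs to $\Omega$.*

*Proof.* Inequality (3.1) follows from (2.1) and (2.2). Taking $Q'=\Omega$ gives the distance bound. Along a decreasing sequence the levels are nondecreasing and bounded, so the centers form a Cauchy sequence. Its limit $\bar z$ satisfies $D_h(\bar z,\zeta)\le D_h(z^*,\zeta)$. The last assertion follows from the uniqueness of $z^*$. ∎

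### 3.1. Mappings without spurious zeros

Acceleration forms averages, and an average of points with small residual need not have small residual. The following procedure uses no products and returns centers that satisfy an approximate Minty inequality, which is preserved by averaging. Fix $\Lambda>0$.

**Screening with radius $\rho\in(0,\Lambda]$.** Put $\sigma=\rho^2/(2\Lambda)$. One round consists of three steps.

(a) Let $(x,y)$ be the center of the current localizer $Q$, and put $U_1=\{b\in C:\|b-x\|\le\rho\}$. While $U_i\ne\emptyset$, let $b_i$ minimize $g((b-x)/\rho)$ over $U_i$. If $Tb_i=0$, leave the loop. Otherwise replace $Q$ by $Q\cap H_T(b_i)$ and put
$$U_{i+1}=\{b\in U_i:\langle Tb_i,b-b_i\rangle\le-\sigma\|Tb_i\|\}.$$

(b) Do the same with $S,D,f,y$ in place of $T,C,g,x$.

(c) If $\|c(Q)-(x,y)\|\le\rho/2$, return $c(Q)$. Otherwise start another round.

Under (C4), $F$ is bounded and uniformly continuous on the ball of $E$ with center $z^*$ and radius $R+2\Lambda$. Let $G$ bound $\|F\|$ on that ball, and let $\omega$ be a nondecreasing modulus of continuity of $F$ there. Put
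$$\gamma(\rho)=6G\rho+8\Lambda\,\omega(\rho).$$
Then $\gamma(\rho)\to0$ as $\rho\downarrow0$. The procedure does not need to know $G$ or $\omega$.

**Lemma 3.2.** *Assume (C1)–(C4). Each round uses $O((\Lambda/\rho)^q)$ evaluations, and each round other than the last raises the level by more than $(\rho/2)^q$. Hence screening terminates. The returned center $c'$ satisfies*
$$\langle Fb,c'-b\rangle\le\gamma(\rho)\qquad\text{for all }b\in X\text{ with }\|b-c'\|\le\Lambda.\tag{3.2}$$

*Proof.* The points $\hat b_i=(b_i-x)/\rho$ lie in the unit ball, and $\|\hat b_{i+1}-\hat b_i\|\ge\sigma/\rho$. The optimality of $b_i$ and (2.1) give
$$g(\hat b_{i+1})-g(\hat b_i)\ge\beta\big(\rho/(2\Lambda)\big)^q.$$
Since $g$ is bounded on the unit ball, the bound on evaluations follows, and likewise for $S$. The claim about levels follows from (3.1).

Write $c'=(x',y')$, and let $x,b_1,\dots,b_m$ be the points of step (a) in the last round. Suppose that some $b\in C$ with $\|b-x'\|\le\Lambda$ satisfies
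$$\langle Tb,x'-b\rangle>3G\rho+4\Lambda\omega(\rho).\tag{3.3}$$
For $\|e\|\le\rho$ we have $\|b_i-e-x'\|\le3\rho$ and $\|b_i-b-e\|\le4\Lambda$. Therefore
$$\langle T(b+e),b_i-b-e\rangle\ge\langle Tb,x'-b\rangle-3G\rho-4\Lambda\omega(\rho)>0.$$
Taking $e=0$ shows that $b_i\notin DVI(C,T)$, so $Tb_i\ne0$ by (C4). The loop therefore ended with $U_{m+1}=\emptyset$.

Quasimonotonicity gives $\langle Tb_i,b_i-b-e\rangle\ge0$ for all $\|e\|\le\rho$. As in the analysis of normalized subgradient methods [8], optimizing over $e$ gives
$$\langle Tb_i,b-b_i\rangle\le-\rho\|Tb_i\|.$$
Also $\langle Tb_i,x'-b_i\rangle\le0$, because $c'\in H_T(b_i)$. Hence the point $x''=x'+(\sigma/\rho)(b-x')\in C$ satisfies
$$\langle Tb_i,x''-b_i\rangle\le-\sigma\|Tb_i\|\quad(1\le i\le m),\qquad\|x''-x\|\le\frac\rho2+\frac{\sigma\Lambda}\rho=\rho.$$
Thus $x''\in U_{m+1}$, a contradiction. So (3.3) is impossible. Adding the corresponding estimate for $S$ proves (3.2). ∎

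**Algorithm 3.1.** Choose $\Lambda\ge\rho_1\ge\rho_2\ge\dots>0$ with $\rho_k\to0$. Put $Q=X$ and $z_0=v_0=c(X)$. For $k\ge1$, with $\theta_k=2/(k+1)$, proceed as follows.

*Step 1.* Put $a_k=(1-\theta_k)z_{k-1}+\theta_kv_{k-1}$, and replace $Q$ by $Q\cap H_M(a_k)$.

*Step 2.* Screen $Q$ with radius $\rho_k$, and let $v_k$ be the returned center.

*Step 3.* Put $z_k=(x_k,y_k)=(1-\theta_k)z_{k-1}+\theta_kv_k$.

Each iteration applies $M$ and $M^*$ once. No operator norm or Lipschitz constant is required.

**Theorem 3.3.** *Assume (C1)–(C4). Algorithm 3.1 has the following properties.*

(i) *The sequence $(x_k,y_k)$ converges strongly to $\Pi_\Omega^h(u,v)$.*

(ii) *For every $k\ge1$,*
$$\|Ax_k-By_k\|\le2\kappa^{1/p}\|M\|R\,k^{-s}.$$

(iii) *If $\Lambda\ge4R$, then for all $b\in X$ with $\|b-z_k\|\le\Lambda/2$,*
$$\langle Fb,z_k-b\rangle\le\sum_{i=1}^k\frac{2i}{k(k+1)}\gamma(\rho_i)\le\gamma(\rho_1).$$

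(iv) *The first $k$ iterations use $O\big((k+(R/\rho_k)^q)(\Lambda/\rho_k)^q\big)$ evaluations of $T$ and $S$.*

*Proof.* The points $v_k$ are centers of decreasing localizers, so $\sum_k\|v_k-v_{k-1}\|^q\le R^q$ by (3.1). Since $v_k\in H_M(a_k)$, Lemma 2.1 proves (ii).

By Lemma 3.1, $v_k$ converges to some $\bar z\in X$. The averages $z_k$ converge to the same point, and $M\bar z=0$ by (ii). Passing to the limit in (3.2) gives $\langle Fb,\bar z-b\rangle\le0$ for all $b\in X$ with $\|b-\bar z\|<\Lambda$. Take $b=\bar z+t(b'-\bar z)$ with $b'\in X$, divide by $t$, and let $t\downarrow0$. This shows that $\bar z\in VI(X,F)$. Lemma 2.3 gives $\bar z\in\Omega$, so $\bar z=z^*$ by Lemma 3.1. This proves (i).

In (iii), $\|z_k-v_i\|\le2R\le\Lambda/2$, so (3.2) applies to $b$ and to each $v_i$. Averaging proves the claim.

Finally, by Lemma 3.2 the first $k$ iterations contain at most $k+(2R/\rho_k)^q$ rounds. This proves (iv). ∎

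The bound in (ii) does not depend on the radii. The error in (iii) can therefore be made arbitrarily small without any additional products.

### 3.2. Arbitrary continuous mappings

Without (C4), we restart the acceleration after the cuts generated by $F$. The line search below is of the type used by Tseng [17].

**Algorithm 3.2.** Choose positive numbers $\lambda_0$, $\mu\ge\|M\|$ and $\delta_k\to0$. Put $Q=X$ and $c_0=c(X)$. For $k\ge1$, proceed as follows.

*Step 1.* If $k>1$, let $l<k$ be the last iteration in which Step 2 was executed. If $\|Mz_l\|+\mu\|c_{k-1}-z_l\|\le\delta_k$, put $z_k=c_{k-1}$ and go to Step 3.

*Step 2.* Put $w_0=v_0=c_{k-1}$. For $i=1,2,\dots$, form $a_i$ by (2.4), replace $Q$ by $Q\cap H_M(a_i)$, put $v_i=c(Q)$, and form $w_i$ by (2.4). Stop at the first $i=n_k$ with $\|Mw_i\|\le\delta_k/2$, and put $z_k=w_{n_k}$.

*Step 3.* Let $\lambda_k$ be the largest $\lambda\in\{\lambda_{k-1},\lambda_{k-1}/2,\dots\}$ for which $d_k=P_\lambda z_k$ satisfies
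$$\lambda\|Fz_k-Fd_k\|\le\tfrac14\|z_k-d_k\|.$$

*Step 4.* Replace $Q$ by $Q\cap H_F(d_k)$, and put $c_k=c(Q)$.

We call $z\in X$ an *$(\varepsilon,\delta)$-solution* if $\operatorname{res}(z)\le\varepsilon$ and $\|Mz\|\le\delta$.

**Theorem 3.4.** *Assume (C1)–(C3).*

(i) *Algorithm 3.2 is well defined, $\|Mz_k\|\le\delta_k$ for all $k$, and $z_k$ converges strongly to a point of $\Omega^*$. If $\Omega^*=\Omega$, the limit is $\Pi^h_\Omega(u,v)$.*

(ii) *Suppose also that $F$ is uniformly continuous on bounded subsets of $X$. Let $G_0$ bound $\|F\|$ on $\{z\in X:\|z-z^*\|\le R\}$, and let $\omega_0$ be a concave nondecreasing modulus of continuity of $F$ on $\{z\in X:\|z-z^*\|\le R+\lambda_0G_0\}$. Given $\varepsilon,\delta>0$, take $r\in(0,\lambda_0\varepsilon]$ with $\omega_0(r)\le\varepsilon/4$, and put*
$$K=\max\{1,R/r\},\qquad N=\max\{1,\mu R/\delta\}.$$
*If $\delta_k=\delta$ is kept until $\operatorname{res}(z_k)\le\varepsilon$, then an $(\varepsilon,\delta)$-solution is reached after $O(K^q+\log(\lambda_0\varepsilon/r))$ evaluations and*
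$$O\big(N^{1/s}\min\{K,N\}^{\,q-1/s}\big)$$
*products.*

*Proof.* (i) Step 2 terminates by Lemma 2.1 and (3.1). Step 3 terminates at once if $r_{\lambda_{k-1}}(z_k)=0$. Otherwise, by Lemma 2.2(i), $r_\lambda/\lambda$ stays bounded away from zero as $\lambda\downarrow0$, while $P_\lambda z_k\to z_k$. Continuity then gives termination. Steps 1 and 2 both ensure that $\|Mz_k\|\le\delta_k$.

Let $\Delta_k^q$ be the increase of the level during iteration $k$, so that $\sum_k\Delta_k^q\le R^q$. The point $z_k$ is a convex combination of $c_{k-1}$ and centers computed in iteration $k$. Thus (3.1) gives
$$\|c_{k'}-z_k\|^q\le\sum_{i=k}^{k'}\Delta_i^q\qquad(k'\ge k).\tag{3.4}$$
In particular, $z_k$ and $c_k$ have a common strong limit $\bar z$, and $M\bar z=0$. Since $c_k\in X\cap H_F(d_k)$, Lemma 2.2(iii) gives
$$r_{\lambda_k}(z_k)\le2\|c_k-z_k\|\le2\Delta_k\to0.\tag{3.5}$$

We claim that, along a subsequence, there are steps $\lambda'_k\le\lambda_0$ with $r_{\lambda'_k}(z_k)/\lambda'_k\to0$. If $\lambda_k$ is eventually constant, take $\lambda_k'=\lambda_k$. Otherwise $\lambda'_k=2\lambda_k$ is rejected for infinitely many $k$. For these $k$ we have $r_{\lambda'_k}(z_k)\le2r_{\lambda_k}(z_k)\to0$, and continuity at $\bar z$ gives
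$$r_{\lambda'_k}(z_k)/\lambda'_k<4\|Fz_k-F(P_{\lambda'_k}z_k)\|\to0.$$
This proves the claim. Lemma 2.2(ii) now yields $\bar z\in VI(X,F)$, so $\bar z\in\Omega^*$. The last assertion follows from Lemma 3.1.

(ii) By Lemma 2.2(i), all evaluations take place in the set on which $\omega_0$ applies. Suppose that $\operatorname{res}(z_k)>\varepsilon$ and $\lambda\le r/\varepsilon$. Then $r_\lambda>\lambda\varepsilon$, and there are two cases.

- If $r_\lambda\le r$, then $\lambda\omega_0(r_\lambda)\le\lambda\varepsilon/4<r_\lambda/4$.
- If $r_\lambda>r$, then concavity gives $\lambda\omega_0(r_\lambda)\le\lambda r_\lambda\omega_0(r)/r\le r_\lambda/4$.

So every such $\lambda$ is accepted. Until the residual test is met, we therefore have $\lambda_k>r/(2\varepsilon)$, and (3.5) gives $\Delta_k>r/4$. The test is thus met at an index $m\le1+(4K)^q$, after at most $\log_2(2\lambda_0\varepsilon/r)$ halvings in total. This bounds the evaluations.

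Let $I$ be the set of $k\le m$ for which Step 2 is executed. If $l<l'$ are consecutive elements of $I$, then $\mu\|c_{l'-1}-z_l\|>\delta/2$. By (3.4), $|I|\le1+(2N)^q$. Hence $|I|=O(\min\{K,N\}^q)$.

If $k\in I$ and $n_k\ge2$, apply Lemma 2.1 to $w_{n_k-1}$, which failed the stopping test. This gives
$$n_k\le1+(4\kappa^{1/p}\mu\Delta_k/\delta)^{1/s},$$
a bound that also holds when $n_k=1$. Since $1/s\le q$, Hölder's inequality yields
$$\sum_{k\in I}n_k\le|I|+(4\kappa^{1/p}N)^{1/s}|I|^{1-1/(sq)}=O\big(N^{1/s}\min\{K,N\}^{q-1/s}\big).$$
Each inner step uses three products, so the proof is complete. ∎

Only Step 1 requires a bound on $\|M\|$. If that step is omitted, part (i) is unchanged, and so is part (ii) when $K\le N$.

### 3.3. Optimality

Now let the spaces be Euclidean, of arbitrary finite dimension. Fix $L,\mu,R,\varepsilon,\delta>0$, take $h=\frac12\|\cdot\|^2$, $\zeta=0$ and $\lambda_0=1/L$, and put
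$$K=LR/\varepsilon,\qquad N=\mu R/\delta.$$
We consider three classes of problems.

- $\mathcal M$ consists of the problems in which $F$ is $L$-Lipschitz on $E$, $\|F(0)\|\le LR$, $\|M\|\le\mu$, and $\Omega$ contains a point of norm at most $R$.
- $\mathcal Q\subset\mathcal M$ consists of those with $T$ and $S$ quasimonotone.
- $\mathcal Q_0\subset\mathcal Q$ consists of those without spurious zeros.

A *method* for a class knows $C$, $D$ and the five parameters. It accesses $F$ through evaluations and $M$ through products, at arbitrary points, and it may be randomized. On every problem of the class it must return an $(\varepsilon,\delta)$-solution with probability at least $1/2$. Its number of evaluations may be bounded by any function of the five parameters. We write $\operatorname{cost}(\cdot)$ for the least worst-case number of products among such methods.

The lower bounds use chains hidden by random rotations, in the tradition of [2]. In our construction, each link of a nonlinear chain becomes accessible only after a whole linear chain has been traversed. We first build the nonlinear chains. Write $\mathbf 1=(1,\dots,1)$.

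**Lemma 3.5.** *For each $J\ge1$ there is a map $V:\mathbb R^J\to[0,\infty)^J$ with the following properties, where $H=1$.*

(V1) *$V$ is $10$-Lipschitz and $\|V\|\le10$.*

(V2) *If $t_j\le0$, then $\|V(t)\|\ge1$, $V_i(t)=0$ for $i>j$, and $V(t)$ is unchanged when $t_{j+1},\dots,t_J$ are altered.*

(V3) *$\langle V(t),H'\mathbf 1-t\rangle\ge0$ for all $t$ and all $H'\ge H$.*

*For $J=1$ this map can be chosen with $-V$ monotone. For every $J$ there is also a map satisfying (V1)–(V3) with $H=1+\log J$ for which $-V$ is quasimonotone.*

*Proof.* Both maps below are locally Lipschitz, so it suffices to bound their derivatives almost everywhere.

*First map.* Put
$$\chi_i=\min\{1,(1-t_i)_+\},\qquad\psi_i=\Big(\sum_{l<i}\chi_l^2\Big)^{1/2},\qquad V_i=4\chi_i(1-\psi_i)_+.$$
Since $\sum_{i:\psi_i<1}\chi_i^2\le2$, we have $\|V\|\le4\sqrt2$ and $\|DV\|\le4(1+\sqrt2)$. This proves (V1).

If $t_j\le0$, then $\psi_i\ge1$ for $i>j$. If $j'$ is the first index with $\psi_{j'+1}\ge1/2$, then $V_i\ge2\chi_i$ for $i\le j'$, so $\|V\|\ge1$. This proves (V2). Property (V3) holds because $V_i>0$ implies $t_i<1$. For $J=1$, the map $V=4\chi_1$ is nonincreasing.

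*Second map.* Put $\Sigma_0=0$ and
$$\Sigma_j=\min\Big\{1,\sum_{i\le j}e^{-t_i}\Big\},\qquad\pi_j=\Sigma_j-\Sigma_{j-1},\qquad V=(2\Sigma_J-1)_+\frac\pi{\|\pi\|}.$$
Note that $\pi_1>0$. Where $\Sigma_J<1$, we have $\mathrm d\pi_i=-\pi_i\,\mathrm dt_i$ for all $i$. Elsewhere, let $j$ be the first index with $\Sigma_j=1$. Almost everywhere, the same formula holds for $i<j$, while $\mathrm d\pi_j=\sum_{i<j}\pi_i\,\mathrm dt_i$ and $\mathrm d\pi_i=0$ for $i>j$. Thus $\|D\pi\|\le\sqrt2\|\pi\|$, and $\pi/\|\pi\|$ is $\sqrt2$-Lipschitz. Since $\Sigma_J$ is $1$-Lipschitz, (V1) follows. Property (V2) holds because $t_j\le0$ implies $\Sigma_j=1$.

Write $\pi_i(t)=\alpha_i(t)e^{-t_i}$. The vector $\alpha(t)$ has the form $(1,\dots,1,a,0,\dots,0)$ with $0<a\le1$, so any two such vectors are comparable coordinatewise. For all $t,t'$,
$$\sum_i\alpha_i(t)e^{-t'_i}=\sum_i\pi_i(t)e^{t_i-t'_i}\ge\Sigma_J(t)+\langle\pi(t),t-t'\rangle.\tag{3.6}$$
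For $t'=H'\mathbf 1$ the left side is at most $1/e$, whereas $V(t)\ne0$ requires $\Sigma_J(t)>1/2$. This proves (V3).

Given two points, label them $t,t'$ so that $\alpha(t)\le\alpha(t')$ and $\Sigma_J(t')\le\Sigma_J(t)$. This is possible because $\alpha(t)\ne\mathbf 1$ implies $\Sigma_J(t)=1$. The left side of (3.6) is then at most $\Sigma_J(t')$, so $\langle V(t),t-t'\rangle\le0$. Hence $\langle -V(t),t'-t\rangle$ and $\langle -V(t'),t-t'\rangle$ are never both positive, which means that $-V$ is quasimonotone. ∎

**Theorem 3.6.** *There are absolute constants $c_1,c_2,K_0>0$ such that, for $K,N\ge K_0$,*
$$c_1N\le\operatorname{cost}(\mathcal Q_0)\le c_2N,$$
$$c_1N\min\{N,K/\log K\}\le\operatorname{cost}(\mathcal Q)\le c_2N\min\{N,K\},$$
$$c_1N\min\{N,K\}\le\operatorname{cost}(\mathcal M)\le c_2N\min\{N,K\}.$$
*The upper bounds are attained deterministically, with $O(K^4(N+K^4))$ evaluations for $\mathcal Q_0$ and $O(K^2)$ evaluations for $\mathcal Q$ and $\mathcal M$.*

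*Proof.* **Step 1: upper bounds.** For $\mathcal M$ and $\mathcal Q$, apply Theorem 3.4(ii) with $\omega_0(t)=Lt$ and $r=\varepsilon/(4L)$.

For $\mathcal Q_0$, run $k=\lceil2N\rceil$ iterations of Algorithm 3.1 with $\Lambda=4R$ and $\rho_1=\dots=\rho_k=R/(400K^2)$. Then $\|Mz_k\|\le\delta$. We may take $G=11LR$, so $\gamma(\rho_1)\le98LR\rho_1<\varepsilon^2/(4L)$.

Suppose that $r'=r_{\lambda_0}(z_k)>\varepsilon/L$. Put $t=\varepsilon/(2L)\le\Lambda/2$ and $b=z_k+(t/r')(P_{\lambda_0}z_k-z_k)$. Lemma 2.2(ii) gives
$$\langle Fb,z_k-b\rangle\ge Ltr'-Lt^2>\varepsilon^2/(4L),$$
contradicting Theorem 3.3(iii). Thus $z_k$ is an $(\varepsilon,\delta)$-solution. Theorem 3.3(iv) bounds the evaluations.

**Step 2: the hard problems.** Put $\tau=9\varepsilon$ and $r=40\tau/L=360R/K$. Choose a map $V$ from Lemma 3.5 and a length $\ell$ as follows.

- For $\mathcal M$, take the first map and $\ell=\max\{r,4R/N\}$.
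- For $\mathcal Q$, take the second map and $\ell=\max\{r(1+2\log K),4R/N\}$.
- For $\mathcal Q_0$, take the first map and $\ell=R/7$.

In each case put
$$J=\lfloor(R/(7\ell))^2\rfloor,\qquad n=\lfloor N\ell/(2R)\rfloor.$$
For large $K_0$ we have $1\le J\le K^2$, $n\ge2$ and $rH\le\ell\le R/7$. Moreover,
$$J(n-1)\ge\frac{R^2}{98\ell^2}\cdot\frac{N\ell}{6R}=\frac{NR}{588\,\ell}.$$
It therefore suffices to prove that $J(n-1)$ products are not enough.

Let $E_1=(\mathbb R^d)^{n+1}$, with elements $x=(x^0,\dots,x^n)$, and let $C$ be its ball of radius $2R$ about the origin. Take $E_3=(\mathbb R^d)^n$, $E_2=\mathbb R$, $D=\{0\}$, $S=0$ and $B=0$.

Let $O_0,\dots,O_n$ be independent Haar orthogonal matrices. For $j\le J$, let $e_{j,0}$ be the $j$-th column of $O_0$, and put $e_{j,i}=O_ie_{j,i-1}$. Set $\nu_0=\nu_n=n^{-1/2}$ and $\nu_i=1$ for $0<i<n$, and define
$$(Ax)^i=\frac\mu2\big(\nu_ix^i-\nu_{i-1}O_ix^{i-1}\big)\qquad(1\le i\le n).$$
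Then $\|A\|\le\mu$. Put $\xi_j=\langle e_{j,0},x^0\rangle$ and $\eta_j=\langle e_{j,n},x^n\rangle$. The sum $\sum_i\langle e_{j,i},(Ax)^i\rangle$ telescopes to $\mu(\eta_j-\xi_j)/(2\sqrt n)$. By the Cauchy–Schwarz inequality,
$$|\eta_j-\xi_j|\le2n\|Ax\|/\mu.\tag{3.7}$$

Write $[a]=\min\{1,a_+\}$ and $t_j(x)=(\xi_j-3\ell)/r$. Define
$$\varphi(x)=\Big[3-\frac{\|x\|}R\Big]\,\min_{j\le J}\Big[2-\frac{\xi_j-\max\{\eta_j,\ell\}}\ell\Big],$$
$$Tx=-\tau\varphi(x)\Big(\sum_{j=1}^JV_j(t(x))\,e_{j,0},\ 0,\dots,0\Big).$$
For $\mathcal Q_0$, where $J=1$, take $\varphi\equiv1$ instead.

The function $\varphi$ is $3/r$-Lipschitz. By (V1), $T$ has Lipschitz constant at most $40\tau/r=L$, and $\|Tx\|\le10\tau\le LR$.

Let $x^*$ have components $4\ell n^{-1/2}\nu_i^{-1}\sum_je_{j,i}$. Then
$$Ax^*=0,\qquad\|x^*\|^2\le48J\ell^2\le R^2,\qquad t(x^*)=(\ell/r)\mathbf 1.$$
For all $x,x'$ we have
$$\langle Tx,x'-x\rangle=\tau r\varphi(x)\langle-V(t(x)),t(x')-t(x)\rangle.$$
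By (V3), it follows that $\langle Tx,x-x^*\rangle\ge0$ for all $x$, so $(x^*,0)\in\Omega$. The same identity shows that $T$ is quasimonotone in the case $\mathcal Q$ and monotone in the case $\mathcal Q_0$. Each problem thus belongs to its intended class.

**Step 3: every $(\varepsilon,\delta)$-solution has $\eta_J>\ell$.** Let $(x,0)$ be such a solution, and suppose that $\eta_J\le\ell$. By (3.7), $|\eta_j-\xi_j|\le\ell$ for all $j$. Hence $\varphi(x)=1$ and $t_J(x)<0$, and (V2) gives $\|Tx\|\ge9\varepsilon$.

The point $b=x^*-R\,Tx/\|Tx\|$ belongs to $C$. Lemma 2.2(ii) gives
$$R\|Tx\|\le\langle Tx,x-b\rangle\le\frac\varepsilon L\|Tx\|+4R\varepsilon.$$
Since $\varepsilon/L\le R/2$, this forces $\|Tx\|\le8\varepsilon$, a contradiction.

**Step 4: what an evaluation reveals.** Let $T^{(j)}$ be obtained from the formula for $T$ by replacing $\xi_l$ for $l>j$, and $\eta_l$ for $l\ge j$, with zero. Call $x$ *$j$-regular* if either $\|x\|\ge3R$, or $\eta_j\le\ell$ and $\xi_l\le\ell$ for all $l>j$. We claim that

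- $T^{(j)}$ is determined by $e_{1,0},\dots,e_{j,0}$ and $e_{1,n},\dots,e_{j-1,n}$;
- $Tx=T^{(j)}x$ at every $j$-regular point.

For $\mathcal Q_0$ both claims are immediate, since $T^{(1)}=T$. In the other cases, the modified $\varphi$ can be positive only if $\xi_j<3\ell$, that is, only if $t_j<0$. Then (V2) gives the first claim. At a $j$-regular point the replacement does not change $\varphi$, so (V2) gives the second claim as well.

**Step 5: simulation.** Consider a method that uses at most $J(n-1)$ products and $m$ evaluations, where $m$ does not depend on $d$. Fix its random seed, and add idle products so that there are exactly $J(n-1)$.

Divide the run into $J$ stages. Each stage consists of $n-1$ consecutive products together with the evaluations that follow each of them. The initial evaluations belong to stage $1$, and the output belongs to stage $J$. In a simulated run, answer the products correctly, but answer the evaluations of stage $j$ with $T^{(j)}$.

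We keep the following record.

- At the start of stage $j$, record $e_{j-1,n}$ if $j>1$, and then $e_{j,0}$.
- At the $i$-th product of stage $j$, record the single query to $O_l$ or $O_l^{\mathsf T}$ that the product requires for each $1\le l\le n$. Then record $e_{j,i}=O_ie_{j,i-1}$.

By Step 4, the record determines everything the method sees. Each matrix is queried at most $Jn$ times. Put $\vartheta=(Jn/(d-Jn))^{1/2}$.

Fix $j$. For $0\le i\le n-1$, let $\Theta_i$ be the value of $\|\operatorname{pr}_{W_{i+1}}e_{j,i}\|$ just after $e_{j,i}$ is recorded. Before $e_{j,0}$ is recorded, the $j$-th coordinate vector is orthogonal to $W_0$. Hence Lemma 2.4 gives $\mathbb E\Theta_0\le\vartheta$.

The queries making up the $i$-th product are chosen simultaneously, so we may answer the one concerning $O_{i+1}$ first. At that moment, $W_{i+1}$ already has the value used in $\Theta_i$, while $W_i$ still has the value used in $\Theta_{i-1}$. Apply Lemma 2.4 to $O_i$ with $e=e_{j,i-1}$ and $Y=W_{i+1}$. It gives $\mathbb E\Theta_i\le\mathbb E\Theta_{i-1}+\vartheta$. Therefore $\mathbb E\Theta_{n-1}\le n\vartheta$.

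Let $x$ be one of the at most $m+1$ evaluation and output points, specified by its position in the run. Let $\mathcal A$ be the event that $x$ belongs to stage $j$ and $\|x\|<3R$. The record at the end of stage $j$ determines $\mathcal A$, and it determines $x$ on $\mathcal A$. Applying Lemma 2.4 at that moment to $O_n$ and to $O_0$ gives
$$\mathbb E\big[|\eta_j|\,;\mathcal A\big]\le3R(n+1)\vartheta,\qquad\mathbb E\big[|\xi_l|\,;\mathcal A\big]\le3R\vartheta\quad(l>j).$$
By Markov's inequality, the probability that some stage $j$ contains a point that is not $j$-regular is at most
$$3R(m+1)J(n+J)\vartheta/\ell.$$
This is less than $1/4$ when $d$ is large.

Outside this event, Step 4 and induction on the queries show that the simulated run coincides with the true run. Its output then lies outside $C$ or has $\eta_J\le\ell$, so by Step 3 it is not an $(\varepsilon,\delta)$-solution. Averaging over the seed, we find a choice of the matrices for which the method succeeds with probability less than $1/2$. ∎

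## 4. APPLICATIONS

### 4.1. Split variational inequality problems

The problem of [3] is to find $x\in VI(C,T)$ with $Ax\in VI(D,S)$. It corresponds to $E_3=E_2$ and $B=I$, for which $\|M\|\le(1+\|A\|^2)^{1/2}$. Theorems 3.3 and 3.4 give the following.

**Corollary 4.1.** *Assume (C1)–(C3) with $E_3=E_2$ and $B=I$. Then Algorithm 3.2 converges strongly to a pair $(\bar x,A\bar x)$, where $\bar x$ solves the split problem. If (C4) also holds, then Algorithm 3.1 converges strongly to $\Pi_\Omega^h(u,v)$, and*
$$\|Ax_k-y_k\|\le2\kappa^{1/p}(1+\|A\|^2)^{1/2}R\,k^{-s}.$$

### 4.2. Common solutions of variational inequality problems

Taking $A=B=I$ in the same theorems gives the following.

**Corollary 4.2.** *Assume (C1)–(C3) with $E_1=E_2=E_3$ and $A=B=I$. Then both components of the sequence generated by Algorithm 3.2 converge strongly to one point of $VI(C,T)\cap VI(D,S)$. If (C4) also holds, the same is true of Algorithm 3.1, and $\|x_k-y_k\|\le2\sqrt2\,\kappa^{1/p}R\,k^{-s}$.*

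## 5. AN EXAMPLE

The algorithm of [12] can fail to converge when spurious zeros are present, so Theorem 3.4(i) requires a different method.

**Example 5.1.** Let $C=E_1=\mathbb R^2$, $D=E_2=E_3=\mathbb R$ and $A=B=S=0$. Take $g$ and $f$ to be half the squared norms, and let
$$Tx=(\|x\|-1)_+\,x^\perp,$$
where $x^\perp$ is $x$ rotated through a right angle. The mapping $T$ is a nonnegative multiple of a monotone mapping, so it is quasimonotone. It is Lipschitz on bounded sets, and $(0,0)\in\Omega$. All hypotheses of [12, Theorem 3.11] hold.

Run Algorithm 3.1 of [12] with $\beta_k=1$, starting from a point of norm $3/2$. Suppose that $u_k=\|x_k\|-1\in(0,1/2]$. The trial points of the line search have the form $d=x_k-tu_kx_k^\perp$ with $0<t\le1$. They satisfy
$$\langle Tx_k-Td,u_kx_k^\perp\rangle=u_k\|x_k\|^2(\|x_k\|-\|d\|)\le0.$$
Hence the first trial is always accepted, with the same value of $t$ for all $k$.

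The next iterate is the projection of $x_k$ onto the line $\mathbb Rd$. It is obtained by turning $x_k$ through the angle $\arctan(tu_k)$, always in the same direction, and multiplying its norm by $(1+t^2u_k^2)^{-1/2}$. It follows that
$$u_k(1-u_k)\le u_{k+1}<u_k.$$
Thus $u_k$ stays positive. It tends to zero, since otherwise $\|x_k\|\to0$. The left inequality then forces $\sum_ku_k=\infty$.

The angles therefore tend to zero and have a divergent sum, so every point of the unit circle is a cluster point of $(x_k)$. The conclusion of [12, Theorem 3.11] fails. By Theorem 3.4(i), our Algorithm 3.2 converges on this problem.

## 6. CONCLUSIONS

Under (C1)–(C4), the limit in [12, Theorem 3.14] can be reached strongly with mismatch $O(k^{-s})$ after $2k$ products. Under (C1)–(C3) alone, strong convergence to a solution still holds. For Lipschitz problems in Euclidean spaces of unrestricted dimension, the two methods use the optimal order of products on the classes $\mathcal Q_0$ and $\mathcal M$, respectively. Quasimonotone problems with spurious zeros cost as much as problems with no monotonicity, up to one logarithm.

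That logarithmic gap for $\mathcal Q$ remains open when $K/\log K$ is much smaller than $N$. We do not claim optimality of the exponents outside Hilbert spaces, or of the number of evaluations used by screening. Finally, both methods retain their cuts, and our counts do not include the work of solving the resulting convex subproblems.
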